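# Exact Blind Deblurring of Haar-Sparse Images Under Large Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting methods for blind deblurring are run with a wavelet basis, but their guarantees assume a random dictionary. We prove exact recovery in the Haar basis itself, from one image and with both supports unknown. The $n\times n$ image has independent Haar coefficients whose variances decrease toward fine scales, and any fixed fraction below one of them may be nonzero. The blur is any nonnegative kernel whose nonzero taps are at least $n^{-O(1)}$ and which fits in a box of side $n/\mathrm{polylog}\,n$. It need not be invertible, and its size is optimal up to the logarithmic factor. A polynomial-time algorithm, given no initial guess, converges geometrically to the kernel and the image. It first reads the blur approximately from the aliasing between Haar scales. It then isolates each subband by $\ell_1$ minimization and solves a lifted least squares problem.

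## I. Introduction

A photograph taken with a moving camera is modelled as the convolution of a sharp image with a kernel that traces the motion. Blind deblurring asks for both factors. A common way to make this possible is to assume that the image is sparse in a wavelet basis and that the kernel lies in a bounding box. Large motion is the hard case, since the kernel then has many unknown taps and a spectrum that nearly vanishes in many places.

**Related Works:** Existing guarantees fall into two groups. The first assumes a random dictionary. Ahmed *et al.* [2] and Li *et al.* [3] recover a spectrally flat kernel and a signal in a known Gaussian subspace. When the signal's support is unknown, the bounds of [4], [5] scale with the product of the two sparsities. Lee *et al.* [6] obtain their sum, using two Gaussian dictionaries and a projection that is not known to be tractable. The imaging experiments of [2], [3] use Haar wavelets, which these theorems do not cover.

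The second group assumes independent sparse entries in the pixel basis. The results of Zhang *et al.* [7] and Kuo *et al.* [8] need an incoherent kernel, a sparsity rate that vanishes with the kernel size, and a signal polynomially longer than the kernel. Sun and Donoho [9] allow a constant sparsity rate, given an invertible kernel and a good initial guess.

Tofighi, Li and Monga [1] proposed to find both supports in the Haar model through row and column sparsity of the lifted matrix. They report success for linear motion and failure for more general motion, which they attribute to the Haar basis. Their convergence analysis assumes that the lifted operator is injective on low-rank matrices. This fails once the model contains two adjacent finest wavelets and two taps with the same offset, because the shift can be assigned to either factor.

**Motivation and Contributions:** The question behind [1] is whether Haar sparsity suffices to remove a large blur of arbitrary shape. We show that it does, under the standard sparse wavelet prior of [16]. The key observation is that coarse Haar functions have sharp edges, so they leave copies of the low frequencies throughout the spectrum. These copies serve as a pilot signal at every scale.

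Several ingredients have precedents. Channel identification from cyclostationarity goes back to [10], [11], and coarse-to-fine kernel estimation is common practice [12]. Linearly normalized $\ell_1$ minimization appears in [9], [13], [14], and local polynomial models of a frequency response in [15]. Our chaining and sampling arguments adapt [17] and [18].

## II. Proposed Method

### A. Formulation

Let $n=2^\ell$ and $n_j=n/2^j$. On $\mathbb Z_n^2$ we observe the circular convolution
$$y=h*x+\xi,\qquad \|\xi\|_2\le\varepsilon. \tag{1}$$
The kernel $h$ is nonnegative, has sum one, and is supported in $\{0,\dots,a-1\}^2$. Its nonzero taps are at least $\gamma$.

Let $d_{j,o}\in\mathbb R^{n_j\times n_j}$, $o=1,2,3$, be the orthonormal Haar subbands of $x$ at level $j$, with $j=1$ the finest. Let $d_{j,0}$ be the scaling coefficients. The mean of $x$ is arbitrary. The detail coefficients are independent, symmetric, and identically distributed within each subband. A coefficient $d$ of level $j$ has variance $v_j$, and for some $\kappa\ge2$,
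$$\mathbb P(d=0)\ge\frac1\kappa,\qquad \|d\|_{\psi_2}\le\kappa\sqrt{v_j},\qquad 1+\frac1\kappa\le\frac{v_{j+1}}{v_j}\le15. \tag{2}$$
Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm. The ratio $4$ corresponds to the usual $1/f^2$ power law. We choose units so that $1\le v_1\le n$. The algorithm knows only $y,a,\gamma,\kappa,\varepsilon$.

Put $\Lambda=\kappa+\log(n/\gamma)$. We use parameters
$$\Lambda\ll \frac1\eta\ll \frac1\delta\ll\log\frac1\tau\ll\log\frac1\zeta\ll p\ll q\ll R\ll \frac na. \tag{3}$$
Each quantity from $1/\eta$ to $R$ is a sufficiently large fixed power of its predecessor, rounded so that $p$ is an integer and $\sqrt q,R$ are powers of two. The last relation, that $n/a$ exceeds such a power of $R$, will be our hypothesis. Define $J$ by $n_J=R$, and set $B=2^J$ and $K=n^{10}/\tau$.

Hats denote unitary Fourier transforms, extended periodically. The transfer function is $H(\omega)=\sum_th(t)e^{-2\pi\mathrm i t\cdot\omega/n}$. The Haar filters are
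$$k_{j,o}(\omega)=\tfrac14(1\pm e^{-\mathrm i\pi\omega_1/n_j})(1\pm e^{-\mathrm i\pi\omega_2/n_j}),$$
with two plus signs for $o=0$. Put $b_0=1$, $\psi_{j,o}=b_{j-1}k_{j,o}$ and $b_j=\psi_{j,0}$. With $i$ ranging over the detail subbands finer than level $j$,
$$\hat x=\sum_{o=0}^3\psi_{j,o}\hat d_{j,o}+\sum_i\psi_i\hat d_i. \tag{4}$$
The squared moduli of the weights in (4) sum to one.

Let $Q_j=[-n_j/2,n_j/2)^2\cap\mathbb Z^2$. Each $\nu\in Q_j$ has four aliases $\nu^0=\nu,\nu^1,\nu^2,\nu^3$ in $Q_{j-1}$, obtained by moving neither, one or both coordinates by $n_j$. The matrix $(k_{j,o}(\nu^e))_{e,o}$ is unitary, and $|b_{j-1}|\ge4/\pi^2$ on $Q_{j-1}$. For a target subband $d=d_{j,o}$, put $\lambda=\overline{k_{j,o}}/b_{j-1}$. Then
$$A(\nu):=\sum_e(\lambda\hat x)(\nu^e)=\hat d(\nu)+\sum_iE_i(\nu),\qquad E_i(\nu):=\sum_e(\lambda\psi_i\hat d_i)(\nu^e). \tag{5}$$

### B. Estimation of the blur from aliasing

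A *window* is a horizontal segment of $q$ consecutive frequencies starting at a multiple of $q$. A window $I\subset Q_j$ has four translates $I^e\subset Q_{j-1}$. It is *$\theta$-regular* if $|\nu_1|,|\nu_2|\ge\theta n_j$ on $I$. For $j\le J$ and $\theta\in\{\eta,\delta\}$, all but a fraction $5\theta$ of the windows are $\theta$-regular.

Let $D(\omega)=(1-e^{-2\pi\mathrm i\omega_1/n})(1-e^{-2\pi\mathrm i\omega_2/n})$ and $Y=D\hat y$. The *pilot estimate* $\tilde H$ is constant on windows and equals $1$ on $Q_J$. For $j=J,\dots,1$, each window $I\subset Q_j$ and each $e\ne0$, choose $f\notin\{0,e\}$ and set
$$\tilde H(I^e)=\tilde H(I)\,\frac{\sum_{\nu\in I}Y(\nu^e)\overline{Y(\nu^f)}}{\sum_{\nu\in I}Y(\nu^0)\overline{Y(\nu^f)}}. \tag{6}$$
The ratio is taken to be $1$ if either sum vanishes.

We also test where the blur can be inverted. Split $I^e$ into runs of length $\sqrt q$. Let $y_-^e$ and $y_+^e$ be the smallest and largest root mean square of $\hat y$ over a run, and put
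$$\tilde\varphi(I)=\min_e\frac{y_-^e}{y_+^e+\tau}. \tag{7}$$
At each level, $G^-$ is the union of the $\eta$-regular windows with $\tilde\varphi\ge\eta^7$. The set $G^+$ is defined likewise with threshold $\eta^{21}$.

### C. Recovery of the subbands and the kernel

The algorithm works in sweeps. A sweep starts from a kernel $h^\circ$, with transfer function $H^\circ$, and a bound $\Delta\ge\|h^\circ-h\|_1$. It uses tolerances $\vartheta_j=K^{5j}(\zeta\Delta+\varepsilon)$ and recovers the subbands from fine to coarse, each up to a scalar.

Suppose the finer estimates $\tilde d_i$ are available, and let $\tilde E_i$ be $E_i$ computed from them. Form $\tilde A(\nu)=\sum_e(\lambda\hat y/\tilde H)(\nu^e)$. Set it to zero on every window where its mean square exceeds $30$ times the median over windows. Let $\alpha'$ be the vector $\tilde A-\sum_it_i\tilde E_i$ of least Euclidean norm subject to $|t_i|\le2$. The *anchor* is $\alpha=1_{G^-}\alpha'$.

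Let $\mathcal P_p$ be the trigonometric polynomials of degree at most $p$ in the angle $\pi\nu_1/n_j$. The estimate $\tilde d$ is a minimizer $z$ of
$$\begin{aligned}\min\ \|z\|_1\quad\text{s.t.}\quad&\Big|\hat z(\nu)-\sum_eP_e(\nu)\frac{\lambda\hat y}{H^\circ}(\nu^e)+\sum_it_i\tilde E_i(\nu)\Big|\le K^3\vartheta_{j-1}\quad(\nu\in G^+),\\&|P_e(\nu)|\le K,\qquad|t_i|\le4,\qquad\langle\alpha,\hat z\rangle=\|\alpha\|_2^2.\end{aligned} \tag{8}$$
The variables $z,P_e,t_i$ are complex, and each $P_e$ belongs to $\mathcal P_p$ separately on each window. Inner products are linear in the second argument.

Next let $x^{(i)}$ and $\tilde x^{(i)}$ be the images synthesized from $d_i$ and $\tilde d_i$, for all subbands of level at most $J$. For a dyadic $B\times B$ block $b$, let $\mathcal C_b$ restrict an image to the pixels with block coordinates in $[a,B)^2$ and subtract their mean. Over complex kernels $g_i$ in the bounding box, solve the lifted problem
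$$\min_{\|g_i\|_1\le2}\ \sum_b\Big\|\mathcal C_b\Big(y-\sum_ig_i*\tilde x^{(i)}\Big)\Big\|_2^2. \tag{9}$$
Put $s_i=\sum_tg_i(t)$. Sweep $r$ outputs $h_r=g_1/s_1$, where subband $1$ is of the finest level. Let $x_{\rm f}=\sum s_i\tilde x^{(i)}$, summed over levels at most $J-2$. On each dyadic block of side $B/4$, the output $x_r$ is $x_{\rm f}$ plus the value of $y-h_r*x_{\rm f}$ at the block's last pixel.

**Algorithm 1**

1. Compute $\tilde H$ and the sets $G^\pm$. Let $h^\circ$ be the unit impulse and $\Delta=2$.
2. For $r=1,2,\dots$:
   - For $j=1,\dots,J$ and $o=1,2,3$, compute the anchor and solve (8).
   - Solve (9) and output $h_r,x_r$.
   - Set $h^\circ\leftarrow h_r$ and $\Delta\leftarrow(\zeta\Delta+\varepsilon)/\sqrt\zeta$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose $a\le n/\Lambda^{C_0}$, and fix any kernel as in Section II-A. With probability at least $1-1/n$ over $x$, for every $\varepsilon\le\exp(-\Lambda^{C_0})$, every $\|\xi\|_2\le\varepsilon$ and every $r\ge1$,*
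$$\|h_r-h\|_1+\|x_r-x\|_2\le2^{-r}+\exp(\Lambda^{C_0})\,\varepsilon. \tag{10}$$
*Each sweep solves $O(\log n)$ second-order cone programs of size polynomial in $n$.*

The proof is in Sections V–VIII.

**Remark:** There is no shift ambiguity in (10). The proof is unaffected if the programs are solved only to accuracy $\vartheta_0/K$, so $r$ sweeps take time polynomial in $n$ and $r$.

## III. Comparison With Known Guarantees

For Bernoulli–Gaussian coefficients of rate $\theta$ and a fixed variance ratio, one can take $\kappa=O(\theta^{-1/2}+(1-\theta)^{-1})$. Thus 99% of the coefficients may be nonzero while the kernel has $n^2/\mathrm{polylog}\,n$ unknown taps. Every such kernel with $O(\log n)$-bit weights is covered, including linear motion, curved motion and defocus.

The size condition is optimal up to the factor $\Lambda^{C_0}$. If $a=n$, all taps exceed $\gamma$ and $\hat x$ has no zeros, then any small change of the nonzero coefficients can be absorbed into the kernel.

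In the table, $L$ is the number of samples and $k$ the number of taps. Logarithms are omitted.

| Work | Image model | Conditions on the kernel | Size condition |
|---|---|---|---|
| [2], [3] | known Gaussian subspace, dimension $N$ | flat spectrum | $L\gtrsim k+N$ |
| [4], [5] | $N$-sparse, random dictionary | subspace or sparse | $L\gtrsim kN$ |
| [8] | pixel-sparse, rate $\lesssim k^{-1/2}$ | shift-incoherent | $L\ge\mathrm{poly}(k)$ |
| [9] | pixel-sparse, constant rate | invertible, good initial guess | $L\gtrsim$ length of the inverse |
| Theorem 1 | Haar-sparse, constant rate | nonnegative, taps $\ge n^{-O(1)}$ | $L\gtrsim a^2$ |

The image models differ, so Theorem 1 does not contain these results. To our knowledge it is the first global recovery guarantee for the wavelet model of [1].

## IV. Conclusion

Haar sparsity and the decay of energy across scales determine a blur nearly as large as the image, and they do so in polynomial time. The result is asymptotic. The exponent $C_0$ is large, the proved noise amplification is quasi-polynomial, and we report no experiments. The pilot estimate also uses the dyadic grid, so it does not apply to shift-invariant priors. Polynomial stability and dependent supports remain open.

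## V. The Spectrum of a Blur Kernel

Below, $C$ denotes absolute constants that do not depend on the exponents in (3). Since $n\ge\Lambda^{C_0}$ and $\Lambda\ge\log n$, a large $C_0$ makes $\Lambda$ as large as needed. It also makes every fixed power of $\Lambda$ used below at most $\sqrt n$, and gives $\varepsilon\le\zeta$. By (3), $K^{C\ell}\le\zeta^{-1/2}$. Always $1\le j\le J$.

Call a window *flat* if $|H|\ge\tau$ and $|H(\omega)/H(\omega')-1|\le1/q$ on it.

**Proposition 1.** *All but a fraction $3\delta$ of the windows in $Q_{j-1}$ are flat.*

*Proof.* For a unit vector $\theta$, let $t_0$ minimize $t\cdot\theta$ on the support of $h$. The function
$$F(s)=\sum_th(t)e^{2\pi\mathrm i s(t-t_0)\cdot\theta/n}$$
is analytic and bounded by $1$ in the upper half-plane. For real $s$ it satisfies $|F(s)|=|H(s\theta)|$. Nonnegativity gives $F(\mathrm i n_j)\ge\gamma$. Since $\log|F|$ is at most its Poisson integral,
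$$\int_{|s|\le2n_j}\log\frac1{|H(s\theta)|}\,ds\le5\pi n_j\log\frac1\gamma. \tag{11}$$
Integrating in polar coordinates, the mean of $\log(1/|H|)$ on $[-n_j,n_j]^2$ is at most $25\log(1/\gamma)$. So $\{|H|<3\tau\}$ has relative area at most $\delta$.

Cut this square into tiles of side $R$. As $aR/n$ is small, $H$ is within $\zeta$ of its Taylor polynomial $f$ of degree $p$ on each tile. The set $\{|f|<2.5\tau\}$ meets each horizontal or vertical line in at most $p+1$ intervals. Comparing sums with integrals in one coordinate at a time, its lattice count in the tile exceeds its area by at most $CpR$. Hence $|H|<2\tau$ on at most a fraction $2\delta$ of $Q_{j-1}$.

Let $g$ be the real or imaginary part of $f$ on one row of a tile. It has at most $p$ monotone pieces, so $\operatorname{arsinh}(g/\tau)$ has total variation at most $Cp\log(1/\tau)$. That variation exceeds $1/(100q)$ on at most a fraction $Cpq^2\log(1/\tau)/R\le\delta/2$ of the windows. On the other windows,
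$$|g(\omega)-g(\omega')|\le(|g(\omega')|+\tau)/(50q).$$
A window with this property for both parts is flat if it contains a point where $|H|\ge2\tau$. ∎

**Proposition 2.** *Let $f,g$ be transfer functions of complex kernels in the bounding box, with $\ell_1$ norms at most $F$ and $3$. Suppose that on a window of $Q_{j-1}$,*
$$\min|g|\ge\max\{\eta^{29}\max|g|,\ 1/K\}.$$
*Then $f/g$ is within $\zeta F$ of an element of $\mathcal P_p$ on that window.*

*Proof.* Take $F=1$, fix $\omega^*$ in the window, and put $\sigma=\sin(\pi(\omega_1-\omega_1^*)/n_j)\in\mathcal P_1$. Both functions are combinations of $\exp(-2\mathrm i t_12^{-j}\arcsin\sigma)$ with $0\le t_1<a$. These are analytic and bounded by $2$ for $|\sigma|\le\min\{1/2,2^j/(8a)\}$. On the window, $|\sigma|$ is at most half this radius. Taylor polynomials $f_0,g_0$ in $\sigma$ of degree $C\log(1/\zeta)$ therefore have error at most $\zeta^2$, and $|f/g-f_0/g_0|\le CK^2\zeta^2$.

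With $m=\max|g_0|$ on the window,
$$\frac{f_0}{g_0}=\frac{f_0\overline{g_0}}{m^2}\sum_{k\ge0}\Big(1-\frac{|g_0|^2}{m^2}\Big)^k.$$
Truncating after $C\eta^{-58}\log(1/\zeta)$ terms costs at most $CK\zeta^2$ and leaves degree at most $p$. ∎

Videnskii's inequality [20] gives $\max|T'|\le Cp^2w^{-1}\max|T|$ for $T\in\mathcal P_{3p}$ on any arc of length $w\le1$. Consequently, on a window $I$ and with $\rho=Cp^2/q$,
$$|T(\nu)-T(\nu')|\le\rho|\nu-\nu'|\max_I|T|,\qquad\max_I|T|^2\le\rho\sum_I|T|^2. \tag{12}$$

## VI. Analysis of the Pilot Estimate

"With high probability" (whp) means with probability at least $1-n^Ce^{-\Lambda^2}$. We intersect at most $n^C$ such events.

Let $Z$ be a linear image of independent centered variables with unit variance and subgaussian norm at most $C\kappa$. Suppose $\mathbb EZZ^*\preceq\Gamma\,\mathrm{Id}$. The Hanson–Wright inequality [19] and the subgaussian tail bound give, for a fixed matrix $U$ and vector $b$, whp
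$$|Z^*UZ-\mathbb EZ^*UZ|\le\Lambda^C\Gamma\|U\|_F,\qquad|\langle b,Z\rangle|\le\Lambda^C\sqrt\Gamma\|b\|_2. \tag{13}$$
In particular, whp the vector of all detail coefficients has norm at most $n^4$.

The *sources* at level $j$ are the following functions of $\nu\in Q_j$: the four functions $\hat d_{j,o}(\nu)/\sqrt{v_j}$, and the functions $\hat d_i(\nu^e)/\sqrt{v_i}$ for all finer subbands $i$ and all $e$. Here $v_i$ is the variance of subband $i$. There are at most $12\ell$ sources.

**Proposition 3.** *On a $\theta$-regular window, $\theta\in\{\eta,\delta\}$, the joint covariance of all source values lies between $\mathrm{Id}$ and $C\theta^{-4}\mathrm{Id}$.*

*Proof.* The values of the detail sources have unit variance. They are uncorrelated with each other and with $\hat d_{j,0}$.

Let $\mathsf P_m$ denote averaging on blocks of side $2^m$. Apart from frequency zero, $d_{j,0}$ has covariance
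$$v_{j+1}\mathrm{Id}+\sum_{j<k<\ell}(v_{k+1}-v_k)\mathsf P_{k-j}. \tag{14}$$
This proves the lower bound.

In the Fourier domain, $\mathsf P_{k-j}$ couples only frequencies congruent modulo $n_k$. Its entries on the window have modulus at most $16^{j-k}\theta^{-4}$. Its restriction to the window is diagonal unless $n_k<q$, and in that case $2^{k-j}>R/q$. The norm of (14) on the window is therefore at most
$$15v_j\theta^{-4}\sum_{m\ge0}(15/16)^m\big(1+q\,1_{2^m>R/q}\big)\le C\theta^{-4}v_j.\qquad∎$$

**Proposition 4.** *Whp, all but a fraction $C\ell\delta$ of the windows $I\subset Q_j$ are $\delta$-regular, have four flat translates, and satisfy $|\tilde H/H-1|\le q^{-1/4}$ on these translates.*

*Proof.* Put $X=D\hat x$ and $v_0=0$. Since $Db_k=4^{-k}D(2^k\,\cdot)$, formula (14) with $j=0$ gives
$$\mathbb EX(\omega)\overline{X(\omega')}=\sum_{k<\ell:\ \omega\equiv\omega'\ (\mathrm{mod}\ n_k)}(v_{k+1}-v_k)16^{-k}|D(2^k\omega)|^2. \tag{15}$$
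Distinct aliases at level $j$ are congruent modulo $n_k$ exactly when $k\ge j$. So the mean of $\sum_IX(\nu^e)\overline{X(\nu^f)}$ is the same for all pairs $e\ne f$. On a $\delta$-regular window it is at least $q16^{-j}v_j\delta^4/\kappa$.

We have $|D|\le C4^{-j}$ on $Q_{j-1}$. By (4), (13) and Proposition 3, the sum deviates from its mean by at most $\Lambda^C\delta^{-4}16^{-j}v_j\sqrt q$. Also, $X$ has root mean square at most $C4^{-j}\delta^{-2}\sqrt{v_j}$ on each translate.

Call $I$ *good* if it is $\delta$-regular and has four flat translates. Let $H_e$ be any value of $H$ on $I^e$. On a good window, $Y/H_e-X$ has root mean square at most $C4^{-j}\delta^{-2}\sqrt{v_j}/q$ on $I^e$. Hence the ratio in (6) equals $H_e/H_0$ up to a relative error $q^{-1/3}$.

At each level a fraction at most $17\delta$ of the windows is not good. A uniformly chosen window of $Q_j$, reduced modulo $n_k$, is uniform among the windows of $Q_k$. So all but a fraction $C\ell\delta$ have good reductions for every $j\le k\le J$. For these, multiply at most $\ell$ ratios and use $|H-1|\le2\pi aR/n\le1/q$ on $Q_J$. ∎

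**Proposition 5.** *At each level there is a deterministic union $G$ of $\eta$-regular windows, containing all but a fraction $6\eta$ of $Q_j$, such that whp:*

1. *$G^-\subset G\subset G^+$, and $G\setminus G^-$ contains at most a fraction $12\delta$ of $Q_j$;*
2. *on every translate of a window of $G^+$, $\min|H|\ge\max\{\eta^{28}\max|H|,\ \tau/n^4\}$.*

*Proof.* On a translate of an $\eta$-regular window, $|b_j|\ge(2\eta/\pi)^2$. By (4), (13) and Proposition 3, the root mean square of $\hat x/\sqrt{v_j}$ on every run lies in $[\eta^3,\eta^{-3}]$.

Let $h_\pm^e$ be the extreme values of $\sqrt{v_j}|H|$ on $I^e$, and put $\varphi(I)=\min_eh_-^e/(h_+^e+\tau)$. By Proposition 2 with $g=1$ and by (12), $\sqrt{v_j}|H|$ varies by at most $\eta^{50}(h_+^e+\tau)$ within a run. The noise is at most $\eta^{50}\tau$. Therefore
$$\eta^6\varphi-\eta^{40}\le\tilde\varphi\le2\eta^{-6}\varphi+\eta^{40},$$
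and so
$$\varphi\ge\tfrac13\ \Rightarrow\ \tilde\varphi\ge\eta^7\ \Rightarrow\ \varphi\ge\eta^{14}\ \Rightarrow\ \tilde\varphi\ge\eta^{21}\ \Rightarrow\ \varphi\ge\eta^{28}.$$
Let $G$ consist of the $\eta$-regular windows with $\varphi\ge\eta^{14}$. A window with four flat translates has $\varphi\ge1/3$. The claims follow from Proposition 1 and $v_j\le n^5$. ∎

## VII. Geometry of the $\ell_1$ Program

Fix a target subband. In this section $d$ is divided by $\sqrt{v_j}$, so that $\hat d$ is one of the sources. Let $M=n_j^2$, let $S$ be the support of $d$, and let $\Pi_G$ project onto the frequencies in $G$.

The function $|\lambda\psi_i|$ is a product or quotient of $O(\ell)$ sines and cosines with zeros in $n_j\mathbb Z$. On a translate of a window of $G$, its logarithmic derivative is at most $C\ell/(\eta n_j)$. It thus varies by a factor of at most $2$. On each such window, multiply the finer source $(i,e)$ by $(\lambda\psi_i)(\nu^e)/\min_{I^e}|\lambda\psi_i|$. Call the resulting sources $Z_k$. Proposition 3 still holds for them.

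Let $\mathcal E$ be the space of functions that vanish off $G$ and belong to $\mathcal P_{3p}$ on each window of $G$. Then $\dim\mathcal E\le\eta M$. Write $\mu\star d$ for the array with Fourier transform $\mu\hat d$.

For a window $I\subset G$, let $\mathcal N_I\subset\mathbb C^I$ be spanned by the $\mathcal P_{3p}$-multiples of the sources other than $\hat d$. Define
$$\mathcal N=\{w:\hat w|_I\in\mathcal N_I\text{ for all windows }I\subset G\},\qquad\mathcal V=\mathcal E\star d+\mathcal N.$$
The space $\mathcal N$ is independent of $d$, and $d\in\mathcal V$.

**Proposition 6.** *Let $\Phi$ be a fixed $M\times M$ matrix with entries of modulus at most $2/\sqrt M$. Let $Z$ be a random vector with $\|\langle b,Z\rangle\|_{\psi_2}\le\Gamma\|b\|_2$ for all $b$. Whp, for all $z\in\mathbb C^M$ and $\mu\in\mathcal E$,*
$$|\langle\Phi z,\mu Z\rangle|\le\Gamma\Lambda^C\big(M^{-1/2}\|z\|_1+\sqrt\rho\,\|\Phi z\|_2\big)\|\mu\|_2.$$

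*Proof.* By homogeneity, assume $\|z\|_1\le\sqrt{\rho M}$, $\|\Phi z\|_2\le1$ and $\|\mu\|_2\le1$. The increments of the process have subgaussian norm at most
$$\Gamma\big(\|\Phi(z-z')\|_\infty+\|\mu-\mu'\|_\infty\big).$$
Both $\Phi z$ and $\mu$ have sup norm at most $2\sqrt\rho$.

Both sets have sup-norm covering numbers at most $\exp(C\rho\log^2M/s^2)$ at radius $s$. For the first this is Maurey's bound [17], applied to a convex hull of $4M$ vectors of sup norm $C\sqrt\rho$. For the second it is the dual Sudakov inequality [21], which bounds the covering number by $\exp(C(\mathbb E\|g\|_\infty/s)^2)$ for a standard Gaussian vector $g$ in $\mathcal E$. By (12), $\mathbb E\|g\|_\infty\le C\sqrt{\rho\log M}$.

For $s\le\sqrt{\rho/M}$ use the volume bound $(C\sqrt\rho/s)^{2M}$ instead. The entropy integral is then at most $C\Gamma\sqrt\rho\log^2M$. By Dudley's inequality, the supremum is at most a constant times this integral plus $C\Lambda$ times the diameter, except with probability $2e^{-\Lambda^2}$. ∎

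**Proposition 7.** *Whp, every element of $\mathcal V$ can be written as $td+u$ with $t\in\mathbb C$ and*

1. $\|u\|_1\le\Lambda^C\|u_{S^c}\|_1$;
2. $|\langle\operatorname{sgn}d,u\rangle|+|\langle\Pi_Gd,u\rangle|\le\Lambda^C\sqrt\eta\,\|u_{S^c}\|_1$;
3. $\sqrt M\|\Pi_Gu\|_2\le(\Lambda/\eta)^C\|u_{S^c}\|_1$.

*Proof.* Since $d-1_G\star d\in\mathcal N$, we can choose $t$ so that
$$u=\mu\star d+w,\qquad\mu\in\mathcal E,\qquad\sum_\nu\mu(\nu)=0,\qquad w\in\mathcal N.$$
The matrix of $g\mapsto\mu\star g$ then has zero diagonal and Frobenius norm $\|\mu\|_2$. Put $N=\sqrt M\|\mu\|_2+\|w\|_1$. "Moment norm" below means the $L^s$ norm with $s=\Lambda^2$. By Markov's inequality, a bound on it holds whp up to a constant factor.

*Step 1: single windows.* Multiply an orthonormal basis of $\mathcal P_{3p}$ on $I$ by each source. This gives at most $C\ell p$ vectors, whose expected Gram matrix is at least $\mathrm{Id}$. By (12) and (13), each entry deviates by at most $\Lambda^C\eta^{-4}\sqrt\rho$. Hence for all $\mu_k,\mu\in\mathcal E$,
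$$\Big\|\sum_k\mu_kZ_k\Big\|_2^2\ge\frac12\sum_k\|\mu_k\|_2^2,\qquad\|\mu\star d\|_2\le2\|\mu\|_2. \tag{16}$$

Each of these vectors has sup norm at most $\Lambda^C\eta^{-2}\sqrt\rho$. Its inner product with any character $\chi$ is at most $\Lambda^C\eta^{-2}$. By (16), the projection of $\chi|_I$ onto $\mathcal N_I$ has sup norm at most $\Lambda^Cp\eta^{-4}\sqrt\rho\le\eta$.

Let $\Pi$ project onto $\mathcal N$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. For every standard basis vector $\mathbf e$ we obtain
$$\|\Pi\mathbf e\|_2^2\le7\eta,\qquad\|\widehat{\Pi^\perp\mathbf e}\|_\infty\le2/\sqrt M. \tag{17}$$
The event (17) depends only on the other subbands. In Steps 2–4 we condition on them.

*Step 2: a random part of the zero set.* Let $\beta=\Lambda^{-C_1}$, with $C_1$ an absolute constant fixed in Step 3. By (3) we may assume $\sqrt\eta\le\beta^2$. Since $\mathbb P(d=0)\ge1/\kappa$, we can write $d=1_{T^c}d'$. Here $T$ contains each position independently with probability $\beta$. The array $d'$ is independent of $T$ and has independent symmetric entries, of variance in $[1,2]$ and subgaussian norm at most $C\kappa$. In particular $T\subset S^c$, and (16) also holds for $d'$.

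Put $u'=\mu\star d'+w$. By (16), $\|\mu\|_2\le\sqrt2\|\Pi^\perp u'\|_2$. Proposition 6 and (17) give
$$\|\Pi^\perp u'\|_2^2=|\langle\Pi^\perp u',\mu\star d'\rangle|\le\Lambda^C\big(M^{-1/2}\|u'\|_1+\sqrt\rho\|\Pi^\perp u'\|_2\big)\|\mu\|_2.$$
The second term is absorbed on the left, so $\sqrt M\|\mu\|_2\le\Lambda^C\|u'\|_1$. Since $\|w\|_1\le\|u'\|_1+2\sqrt M\|\mu\|_2$,
$$N\le\Lambda^C\|u'\|_1. \tag{18}$$

We use symmetrization and contraction [21], applied to real and imaginary parts. For a bounded set $\mathcal U$ independent of $T$, they give
$$\tfrac12\beta\|f\|_1-W\le\|1_Tf\|_1\le2\beta\|f\|_1+W\qquad(f\in\mathcal U). \tag{19}$$
The moment norm of $W$ is at most $C$ times that of $\sup_{\mathcal U}|\langle\epsilon,f\rangle|$, where $\epsilon$ is a vector of independent random signs.

Take $\mathcal U=\{u':N\le1\}$. The part $w$ contributes at most $\|\Pi\epsilon\|_\infty$ to the supremum. The part $\mu\star d'$ lies in a ball of radius $2/\sqrt M$ in a space of dimension at most $\eta M$. Using (17), both contributions have moment norm at most $\Lambda^C\sqrt\eta$. With (18),
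$$\|1_Tu'\|_1\ge(\beta\Lambda^{-C}-\Lambda^C\sqrt\eta)N. \tag{20}$$

*Step 3: decoupling.* We have $u=u'-\mu\star g$ with $g=1_Td'$. Let $U$ be a uniformly random set of positions. The zero diagonal gives
$$1_T(\mu\star g)=4\,\mathbb E_U\big[1_{T\cap U}\,(\mu\star g')\big],\qquad g'=1_{U^c}g.$$
For fixed $U$, the set $T\cap U$ is independent of $g'$. It can be enlarged to a copy of $T$ that is independent of $g'$.

Apply (19) to $\{\mu\star g':\|\mu\|_2\le M^{-1/2}\}$. This set lies in a ball of radius $\|\hat g'\|_\infty/\sqrt M$ and dimension at most $\eta M$. Given $g'$, the supremum of $\|1_{T\cap U}(\mu\star g')\|_1$ therefore has moment norm at most $\Lambda^C(\beta+\sqrt\eta)\|\hat g'\|_\infty$.

Rosenthal's inequality bounds the $L^s$ norm of a sum of independent centered variables $X_t$ by $Cs[(\sum\mathbb E|X_t|^2)^{1/2}+(\sum\mathbb E|X_t|^s)^{1/s}]$. Since $M^{1/s}\le C$, it shows that $\|\hat g'\|_\infty$ has moment norm at most $\Lambda^C(\sqrt\beta+M^{-1/2})$. Averaging over $U$, whp
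$$\|1_T(\mu\star g)\|_1\le\Lambda^C\beta^{3/2}N$$
for all $\mu$ of sum zero.

None of these constants depends on $C_1$. Choose $C_1$ so large that the term $\beta\Lambda^{-C}$ in (20) dominates. Then
$$N\le\Lambda^C\|1_Tu\|_1\le\Lambda^C\|u_{S^c}\|_1. \tag{21}$$
As $\|u\|_1\le2N$, claim 1 follows.

*Step 4: signs.* The rows of $\Pi$ and of $\Pi\Pi_G$ have norm at most $\sqrt{7\eta}$. So whp $\Pi\operatorname{sgn}d$ and $\Pi\Pi_Gd$ have sup norm at most $\Lambda^C\sqrt\eta$. This bounds the contribution of $w$ to claim 2 by $\Lambda^C\sqrt\eta\|w\|_1$.

The remaining terms are $\langle\operatorname{sgn}d,\mu\star d\rangle$ and $\langle d,\mu\star d\rangle$. For a fixed unit vector $\mu$ of sum zero, decouple as in Step 3 and apply the subgaussian bound in each factor. This gives moment norm at most $\Lambda^C$. Summing squares over an orthonormal basis bounds both terms by $\Lambda^C\sqrt{\eta M}\|\mu\|_2$, uniformly in $\mu$. With (21), claim 2 follows.

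*Step 5: the Euclidean norm.* Write $1_G\hat u=\sum_k\mu_kZ_k$. By (16), $\|\mu_k\|_2\le\sqrt2\|\Pi_Gu\|_2$. Every detail source satisfies the hypothesis of Proposition 6 with $\Gamma=C\kappa$.

Split the scaling source into the levels up to $j+m$ and the rest, where $m=\lceil C\log(\Lambda/\eta)\rceil$. The first part satisfies the hypothesis with $\Gamma=C\kappa15^{m/2}\le(\Lambda/\eta)^C$. As in Proposition 3, the rest has variance at most $C\eta^{-4}(15/16)^m$ on $G$. So whp it is bounded by $1/10$ there.

Apply Proposition 6, with $\Phi z=1_G\hat z$, to each term of $\|\Pi_Gu\|_2^2=\sum_k\langle1_G\hat u,\mu_kZ_k\rangle$. We get
$$\|\Pi_Gu\|_2\le(\Lambda/\eta)^C\big(M^{-1/2}\|u\|_1+\sqrt\rho\|\Pi_Gu\|_2\big)+\tfrac15\|\Pi_Gu\|_2.$$
Absorb the last two terms and use claim 1. ∎

## VIII. Convergence Analysis

We work on the intersection of the events above. They depend neither on the noise nor on the sweep. Assume that $\|h^\circ-h\|_1\le\Delta\le2$, and that either $H^\circ=1$ or $\Delta\le3\sqrt\zeta$.

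**Proposition 8.** *Whp, in every such sweep, each subband of level $j\le J$ satisfies $\|\tilde d-cd\|_2\le\vartheta_j$ for some scalar $c$ with $|c-1|\le1/2$.*

*Proof.* We induct on $j$. Let $c_i$ be the scalars of the finer subbands.

*The anchor.* The values $A(\nu)$ are uncorrelated, with variances in $[v_j,8v_j]$. By (13), on every window $A$ has mean square in $[v_j/2,9v_j]$, and $\hat d$ has mean square in $[v_j/2,2v_j]$.

On the windows of Proposition 4, $\tilde A-A$ has root mean square at most $\delta\sqrt{v_j}$. So the median lies in $[v_j/3,10v_j]$ and these windows are kept. After the truncation,
$$\|\tilde A-A\|_2^2\le C\ell\delta v_jM.$$

By (5), $\alpha'=\hat d+f+f'$, where $f\in\operatorname{span}\{E_i\}$ and $\|f'\|_2^2\le C\ell\delta v_jM$. The admissible choice $t_i=1/c_i$ would give $f=0$. Minimality therefore yields
$$\|\hat d+f\|_2\le\|\hat d\|_2+C\sqrt{\ell\delta v_jM}.$$
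The span is independent of $d$ and has dimension at most $3\ell$. So whp $|\langle\hat d,f\rangle|\le\Lambda^C\sqrt{v_j}\|f\|_2$ for all $f$ in it. Squaring gives $\|f\|_2\le C(\ell\delta)^{1/4}\sqrt{v_jM}$. By Proposition 5, $\alpha$ is supported in $G$ and
$$\|\alpha-1_G\hat d\|_2\le C(\ell\delta)^{1/4}\sqrt{v_jM}. \tag{22}$$
In particular $c=\|\alpha\|_2^2/\langle\alpha,\hat d\rangle$ satisfies $|c-1|\le1/2$.

*The feasible set.* Apply Propositions 2 and 5 to $(H^\circ-H)/H$ and $(H-H^\circ)/H^\circ$. On the translates of windows of $G^+$, both $H^\circ/H$ and $H/H^\circ$ are within $\zeta\Delta$ of $\mathcal P_p$.

Let $P_e$ be $c$ times the approximation of $H^\circ/H$, and let $t_i=c/c_i$. By (5), the residual of $z=cd$ in (8) is at most
$$C(n^4\zeta\Delta+K^2\varepsilon+\ell\vartheta_{j-1})\le K^3\vartheta_{j-1}.$$
The other constraints also hold, so $cd$ is feasible.

Conversely, take any feasible $z$. Replace $H/H^\circ$ by its approximation and $\tilde E_i$ by $c_iE_i$, and drop the noise. Then expand $\lambda\hat x$ by (4), noting that $\overline{k_{j,o}}k_{j,o'}\in\mathcal P_1$ on a window. Since $G\subset G^+$, this shows that $z$ is within Euclidean distance $K^4\vartheta_{j-1}$ of $\mathcal V$.

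*Optimality.* Divide all arrays by $\sqrt{v_j}$. For a minimizer $z$, write $z/c=d+td+u+f$, where $u$ is as in Proposition 7 and $\|f\|_2\le2K^4\vartheta_{j-1}/\sqrt{v_j}$.

The equality constraint gives $t\langle\alpha,\hat d\rangle=-\langle\alpha,\hat u+\hat f\rangle$, and $|\langle\alpha,\hat d\rangle|\ge M/4$. By (22) and claims 2 and 3,
$$M|t|\le\big(\Lambda^C\sqrt\eta+(\Lambda/\eta)^C\delta^{1/4}\big)\|u_{S^c}\|_1+C\sqrt M\|f\|_2.$$
By (3), the coefficient in parentheses is at most $1/8$.

Since $cd$ is feasible and $\|d\|_1\le2M$,
$$\|d\|_1\ge\|z/c\|_1\ge\|d\|_1+\|u_{S^c}\|_1-|\langle\operatorname{sgn}d,u\rangle|-2M|t|-\sqrt M\|f\|_2.$$
With claim 2, this gives $\|u_{S^c}\|_1\le C\sqrt M\|f\|_2$. Claim 1 then gives $\|z-cd\|_2\le\Lambda^C\sqrt M\|f\|_2$. In the original units this is at most $K^5\vartheta_{j-1}=\vartheta_j$. ∎

**Proposition 9.** *Whp, for all complex kernels $g_i$ in the bounding box and every subband $i_0$ of level at most $J-2$,*
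$$\|g_{i_0}\|_1^2\le n^C\sum_b\Big\|\mathcal C_b\sum_ig_i*x^{(i)}\Big\|_2^2.$$

*Proof.* The summand for $b$ depends only on the coefficients in block $b$. So the $R^2$ quadratic forms are independent and identically distributed. Their mean is
$$\mathcal Q(g)=\sum_iv_i\sum_\phi\|\mathcal C_b(g_i*\phi)\|_2^2,$$
where $\phi$ runs over the wavelets of subband $i$ in the block.

At levels at most $J-2$, a quarter of these wavelets lie in the central square of side $B/2$. For them, $g_i*\phi$ has sum zero and is supported in $[a,B)^2$, so $\mathcal C_b$ leaves it unchanged.

On the other hand, the norm of the contribution of subband $i$ to the block is at most $\|g_i*\phi\|_2$ times the largest Fourier sum of its coefficients in that block. If there are $m_i$ such coefficients, this maximum has $L^4$ norm at most $\Lambda^C\sqrt{v_im_i}$. At levels $J-1$ and $J$ we have $m_i\le4$, and Cauchy–Schwarz compares the contribution directly with its mean. Thus each form is at most $W_b\mathcal Q$ for a random scalar with $\mathbb EW_b^2\le\Lambda^C$.

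Discard the forms with $W_b>4\Lambda^C$. The truncated forms have mean at least $\frac34\mathcal Q$. Apply the matrix Chernoff inequality [22] on the complement of the null space of $\mathcal Q$. It shows that their sum is at least $\frac12R^2\mathcal Q$, except with probability $3\ell a^2\exp(-R^2/\Lambda^C)$.

Finally, the mixed difference of a level-$j$ wavelet is, up to a shift, $2^{-j}$ times a convolution of four two-tap filters with taps $\pm1$. On sequences whose support does not wrap around, each such filter is inverted by signed partial sums, with norm at most $n$. Hence $\|g_{i_0}\|_1\le n^C\|g_{i_0}*\phi\|_2\le n^C\mathcal Q(g)^{1/2}$. ∎

*Proof of Theorem 1.* The levels above $J$ contribute a constant to the interior of each block, and $\mathcal C_b$ removes it. By Proposition 8, the choice $g_i=h/c_i$ is feasible in (9) and has residual norm at most $C\ell\vartheta_J$. A minimizer therefore satisfies
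$$\sum_b\Big\|\mathcal C_b\sum_i(c_ig_i-h)*x^{(i)}\Big\|_2^2\le(C\ell\vartheta_J)^2.$$
Proposition 9 gives $\|c_ig_i-h\|_1\le n^C\vartheta_J$ at levels up to $J-2$. Since $h$ has sum one, also $|c_is_i-1|\le n^C\vartheta_J$. So $h_r$ is within $n^C\vartheta_J$ of $h$, and $x_{\rm f}$ is within $n^C\vartheta_J$ of the part of $x$ at these levels.

The rest of $x$ is constant on blocks of side $B/4\ge a$. Convolution with $h$ preserves that constant at the last pixel of the block. Hence
$$\|h_r-h\|_1+\|x_r-x\|_2\le n^CK^{5J}(\zeta\Delta+\varepsilon)\le(\zeta\Delta+\varepsilon)/\sqrt\zeta.$$
The right side is the next value of $\Delta$. It is at most $3\sqrt\zeta$, so the assumptions of this section hold in the next sweep.

Starting from $\Delta=2$, the error after $r$ sweeps is at most $2\zeta^{r/2}+2\varepsilon/\sqrt\zeta$. This implies (10) for large $C_0$. The total failure probability is at most $n^Ce^{-\Lambda^2}\le1/n$. ∎
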